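\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\Large\bfseries Q-Learning Beyond Optimal Stopping:\\ Quasi-Polynomial Time Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Q-learning with linear function approximation can diverge. Optimal stopping is the classical exception: there, the algorithm succeeds whenever the features can approximate the optimal value function. We determine the price of such a guarantee in other control problems. We give an incremental variant of Q-learning for any discounted problem with $m$ actions and arbitrary features. From a single trajectory, it attains a multiple of the best approximation error at an explicit rate. If the discount factor is fixed and the optimal value function is linear in $d$ well-conditioned features, it finds a near-optimal policy in time $d^{O(\log m)}$. Under the noisy XOR assumption, every algorithm needs time $d^{\Omega(\log m)}$. This holds even in optimal switching, where there is nothing to explore and polynomially many samples suffice. For switching problems with fixed costs, we also show that the exponent need only grow logarithmically with the horizon.
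\end{abstract}

\section{Introduction}

Q-learning \cite{WD92} is the basic extension of temporal difference learning to control. It observes a stream of transitions and repeatedly moves its estimate of the optimal value function $Q^*$ toward a sampled Bellman backup. When the state space is large, the estimate is built from a small number of features. One would hope that it is enough to choose features that can approximate $Q^*$.

In general it is not enough, and the iterates can diverge even when $Q^*$ is represented exactly \cite{Baird95}. Tsitsiklis and Van Roy \cite{TVR99} showed that the hope is justified for optimal stopping. Bhandari, Russo and Singal \cite{BRS18} made that result quantitative, with finite time bounds along a single Markov trajectory. The natural next problem is optimal switching, in which a controller moves among $m$ operating modes while a high-dimensional state evolves on its own. Regression methods are routinely used for it \cite{CL08,ACLP14}, but they have no comparable guarantee. Can a different algorithm restore the guarantee? Or is control with linear features intrinsically harder once we go beyond stopping?

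\subsection{Contributions}
Both questions have a positive answer, and for each fixed discount factor $\gamma$ the two answers match.

\begin{itemize}
\item \emph{A guarantee for every discounted problem:} We introduce degree-$p$ Q-learning, where $p$ is any even integer above
\[
p^*=\frac{\log m}{\log(1/\gamma)}.
\]
For arbitrary features, its $L^p$ error is at most a multiple of the distance from $Q^*$ to their span, plus a vanishing term (Theorem \ref{thm:main}). Nothing is assumed about how the Bellman operator acts on that span. To our knowledge, this is the first such guarantee with running time polynomial in the dimension and the inverse accuracy for every fixed $m$ and $\gamma$.

\item \emph{A matching lower bound without exploration:} Under the noisy XOR assumption, there are optimal switching problems in which earning half the optimal value takes time $d^{\Omega(\log m)}$ (Theorem \ref{thm:hard}). In these problems $Q^*$ is exactly linear, the feature covariance is a multiple of the identity, and the chain mixes in constant time. Polynomially many samples would suffice with unlimited computation. Polynomial time would suffice if states could be resimulated.

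\item \emph{Long horizons:} The exponent $p^*$ grows like $1/(1-\gamma)$. In the classical switching model, each change of mode has a fixed cost. There we reduce the exponent to $O(\log(m/(1-\gamma)))$ (Theorem \ref{thm:cost}).
\end{itemize}

\subsection{Related Literature}

\paragraph{Q-learning with linear function approximation:}
The analyses of \cite{TVR99,BRS18} rest on the fact that the stopping operator contracts in the steady-state $L^2$ norm. Outside stopping, guarantees have required something more. Some restrict the architecture so that it is stable by construction \cite{Gordon95,Wang26}. Others impose a joint stability condition on the features and dynamics \cite{MMR08,LL26}. Fitted value iteration and target network methods have bounds in terms of the inherent Bellman error \cite{Munos07,CCM23}, which can be large when $Q^*$ is exactly linear. The observation that $L^p$ error propagation pays only the $p$-th root of a distribution mismatch is due to Munos \cite{Munos07}. Lemma \ref{lem:contract} below is an elementary instance of it.

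\paragraph{Learning from realizability alone:}
With arbitrary off-policy data, even policy evaluation can need exponentially many samples \cite{WFK21} or have an infinite approximation factor \cite{AJS23}. Our data come from a trajectory that tries every action, which is what excludes these examples. The tournament of Xie and Jiang \cite{XJ21} needs only realizability under a strong coverage condition, but it enumerates the function class. Policy search \cite{KMN99,NJ00} requires a similar global optimization.

\paragraph{Exogenous states and computational hardness:}
Convergence results for regression methods in switching let the basis grow \cite{ACLP14}. Liang et al.\ \cite{Liang26} use features of the controlled state, and their bounds scale with the number of exogenous states. Kane et al.\ \cite{KLLM22} prove that learning with linear $Q^*$ is computationally hard, using problems where the controller must search an exponentially large tree. Our controller has only $m$ modes, and every policy can be replayed on the same data. Our use of noisy XOR follows Daniely's work on halfspaces \cite{Daniely16}.

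\paragraph{Forecasting:}
Our prediction rule is the defensive forecasting method of Vovk, Takemura and Shafer \cite{VTS05,Vovk06}, with a polynomial kernel. The property it enforces is a form of low-degree multicalibration \cite{GKSZ22}. Testing Bellman residuals against a class of functions is also a familiar idea \cite{FLL19,ZW22}. What is new is that tests of degree $p-1$ suffice for control, and that they can be passed without solving a nonconvex problem.

\section{Problem formulation}

\paragraph{Markov decision process.}
The state space is finite, the actions are $[m]=\{1,\dots,m\}$ with $m\ge2$, and $\gamma\in(0,1)$. Write $z=(s,x)$ for a state and the action in force. The next state $s'$ is drawn from $P(\cdot\mid z)$. The controller sees it, chooses the next action $y$, and collects $r(z,s',y)$. The optimal value function $Q^*$ is the fixed point of
\begin{equation}\label{eq:F}
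(FQ)(z)=\E\Big[\max_{y\in[m]}\big\{r(z,s',y)+\gamma Q(s',y)\big\}\;\Big|\;z\Big].
\end{equation}
When $r$ does not depend on $y$, this is the usual Bellman operator of a general MDP. A policy is \emph{greedy} for $Q$ if it selects a maximizer in \eqref{eq:F}. Except in Section \ref{sec:cost}, we assume $|r|\le(1-\gamma)R$. Then the maximum in \eqref{eq:F} lies in $[-R,R]$ whenever $|Q|\le R$, and in particular $|Q^*|\le R$.

\paragraph{Optimal switching.}
This is the case where $P(\cdot\mid s,x)$ does not depend on $x$ and the function $r$ is known. We then call the actions \emph{modes}. For example, $s$ may describe an energy market and $x$ the configuration of a plant.

\paragraph{Observation model.}
The learner observes one trajectory $z_t=(s_t,x_t)$ whose actions are drawn uniformly and independently, together with the rewards $r(z_t,s_{t+1},\cdot)$. In a switching problem it can produce these data from a sample path of $s_t$ alone.

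\begin{assumption}\label{as:mix}
The chain $(s_t)$ has a stationary distribution $\pi$, and there are $M>0$ and $\rho\in(0,1)$ such that $d_{\rm TV}(\Prob(s_t\in\cdot\mid s_0=s),\pi)\le M\rho^t$ for all $s$ and $t$.
\end{assumption}

Let $D$ be the product of $\pi$ and the uniform distribution on $[m]$. For a run of length $T$, let $\tau$ be the least positive integer with $M\rho^\tau\le1/T$. If a scalar or vector valued function $g$ has norm at most $B$ and is determined by the history up to $s_{t-\tau}$, then
\begin{equation}\label{eq:mix}
\big\|\E[g(z_t)\mid\text{history up to }s_{t-\tau}]-\E_D[g]\big\|\le 2B/T.
\end{equation}
A policy $\mu$ with value function $Q^\mu$ is judged by $J(\mu)=\E_D[Q^\mu]$. We write $J^*=\E_D[Q^*]$.

\paragraph{Features and norms.}
We are given features $\phi(z)\in\mathbb R^d$ with Euclidean norm $\|\phi(z)\|\le1$. Put $Q_\theta=\phi^\top\theta$ and $\Sigma=\E_D[\phi\phi^\top]$. For functions of $z$, let $\|Q\|_p=(\E_D|Q|^p)^{1/p}$. The approximation error of the features is
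\[
\varepsilon_p=\min_{\|\theta\|\le R}\|Q_\theta-Q^*\|_p .
\]

\section{Degree-$p$ Q-learning}

We will see that $F$ contracts in $\|\cdot\|_p$ when $p>p^*$. This does not by itself suggest an algorithm. Projection onto a subspace can expand $L^p$ distances, and minimizing the $p$-th power of a noisy error does not estimate a conditional mean.

A better guide is the proof for optimal stopping. Q-learning makes the Bellman error $FQ-Q$ orthogonal to the features, and hence to $Q-Q_\theta$ for every $\theta$. In $L^p$ we need it to be orthogonal to $(Q-Q_\theta)^{p-1}$. This is a polynomial in the features and in the estimate itself. We therefore lift the features to
\begin{equation}\label{eq:Psi}
\Psi(z,u)=\Big(\tfrac1{\sqrt2}\big(\phi(z),u\big)\Big)^{\otimes(p-1)},\qquad u\in[-1,1],
\end{equation}
where $u$ stands for the normalized estimate. Note that $\|\Psi\|\le1$.

Fix a center $\theta_0$, a radius $\Delta$ and a tolerance $G>0$. Given a weight vector $w$ and a point $z$, define $u^w(z)$ by the first of these rules that applies.
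\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\langle w,\Psi(z,1)\rangle\ge0$, take $u^w(z)=1$.
\item If $\langle w,\Psi(z,-1)\rangle\le0$, take $u^w(z)=-1$.
\item Otherwise $\langle w,\Psi(z,\cdot)\rangle$ changes sign. Bisect until reaching a point $u^w(z)$ where its absolute value is at most $G$.
\end{enumerate}
The value estimate is $Q_{\theta_0}+\Delta u^w$. It is generally not linear in the features.

\begin{algorithm}[h]
\caption{Degree-$p$ Q-learning}\label{alg}
\KwIn{even $p$, center $\theta_0$, radius $\Delta$, tolerance $G$, length $T$, delay $\tau$.}
Discard $\tau$ transitions and call the current state $s_0$. Set $w_t=0$ for $t\le0$\;
\For{$t=0,\dots,T-1$}{
Define the estimate: $u_t=u^{w_{t-\tau}}$ and $Q_t=Q_{\theta_0}+\Delta u_t$\;
Compute the TD error: $\delta_t=\max_y\{r(z_t,s_{t+1},y)+\gamma Q_t(s_{t+1},y)\}-Q_t(z_t)$\;
Update: $w_{t+1}=w_t+\delta_t\Psi(z_t,u_t(z_t))$\;}
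\KwOut{$\bar Q_T=T^{-1}\sum_{t<T}Q_t$.}
\end{algorithm}

The tensors need never be formed, because
\[
\langle\Psi(z,u),\Psi(z',u')\rangle=\big((\phi(z)^\top\phi(z')+uu')/2\big)^{p-1}.
\]
We always choose $G$ so that $|\delta_t|\le G$. Then $\|w_t\|\le GT$, and since $\Psi$ is $O(p)$-Lipschitz in $u$, bisection stops after $O(\log(pT))$ steps. Running the algorithm and evaluating its output therefore take time polynomial in $T$, $d$, $m$ and $p$.

\section{Outline of analysis}

As in \cite{BRS18}, we give two kinds of upper bound. One is free of the conditioning of $\Sigma$, and the other uses it to obtain a faster rate.
\begin{description}[itemsep=1pt]
\item[Expected update:] Section \ref{sec:mean} shows that an inaccurate estimate has a Bellman error that correlates with $(Q-Q_\theta)^{p-1}$.
\item[Markov noise:] Section \ref{sec:markov} shows that the algorithm keeps all such correlations small on average.
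\item[Costly switches:] Section \ref{sec:cost} repeats the argument with relative errors in place of absolute errors.
\item[Lower bounds:] Section \ref{sec:lower} builds a switching problem in which $Q^*$ is a quadratic function of hidden bits, while the data reveal only long parities of those bits.
\end{description}

\section{Analysis of the expected update}\label{sec:mean}

In this section and the next, $p>p^*$ is even and $\kappa=\gamma m^{1/p}<1$. The choice $p=2\lceil p^*\rceil$ gives $\kappa\le\sqrt\gamma$, so that $1-\kappa\ge(1-\gamma)/2$.

\begin{lem}[Contraction]\label{lem:contract}
For any $Q$ and $Q'$, $\|FQ-FQ'\|_p\le\kappa\|Q-Q'\|_p$.
\end{lem}
\begin{proof}
For a function $e$, put $(Ae)(z)=\E[\max_y|e(s',y)|\mid z]$. If $z\sim D$ then $s'\sim\pi$. By Jensen's inequality,
\begin{equation}\label{eq:A}
\|Ae\|_p^p\le\E_{s'\sim\pi}\sum_y|e(s',y)|^p=m\|e\|_p^p .
\end{equation}
The claim follows because $|FQ-FQ'|\le\gamma A(Q-Q')$.
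\end{proof}

In optimal stopping only one option has an unknown value. The factor $m$ then disappears from \eqref{eq:A}, which explains why $p=2$ is enough there.

\begin{lem}[Greedy policies]\label{lem:policy}
Let $\mu$ be greedy for $Q$. Then $J^*-J(\mu)\le\frac{2}{1-\kappa}\|Q-Q^*\|_p$. In a switching problem, we also have $J^*-J(\mu)\le\frac2{1-\gamma}\E_{s\sim\pi}\max_y|Q-Q^*|(s,y)$.
\end{lem}
\begin{proof}
Let $e=Q-Q^*$ and $W=Q^*-Q^\mu\ge0$. Measured by $r+\gamma Q^*$, the greedy choice at $s'$ loses at most $2\gamma\max_y|e(s',y)|$. Hence $W\le2\gamma Ae+\gamma AW$. Taking norms and using \eqref{eq:A} gives the first claim. In a switching problem the right side does not depend on $x$. Maximizing over $x$ and integrating against $\pi$ gives the second.
\end{proof}

The next lemma replaces the descent inequality used for stopping in \cite{TVR99,BRS18}.

\begin{lem}\label{lem:drift}
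Fix $\theta$ and let $\beta=\|FQ_\theta-Q_\theta\|_p/(1-\kappa)$. For every function $Q$,
\[
\E_D\big[p(Q-Q_\theta)^{p-1}(Q-FQ)\big]\ge(1-\kappa)\big(\|Q-Q_\theta\|_p^p-\beta^p\big).
\]
\end{lem}
\begin{proof}
Let $a=\|Q-Q_\theta\|_p$. By convexity of the $p$-th power, the left side is at least $a^p-\|FQ-Q_\theta\|_p^p$. Lemma \ref{lem:contract} gives $\|FQ-Q_\theta\|_p\le\kappa a+(1-\kappa)\beta$. The $p$-th power of this is at most $\kappa a^p+(1-\kappa)\beta^p$.
\end{proof}

\section{Analysis along a Markov trajectory}\label{sec:markov}

\subsection{Finite time bounds}

Part (a) below allows arbitrary approximation error and depends on neither the dimension nor the conditioning. Part (b) treats exact representation. It recovers the parameter with the usual $\varepsilon^{-2}$ dependence on accuracy, up to logarithms.

Part (b) uses a \emph{restarted} algorithm. Start from $\theta^{(0)}=0$ and put $R_k=2^{-k}R$. In stage $k$, run Algorithm \ref{alg} with center $\theta^{(k)}$, radius $\Delta=2R_k/(1-\gamma)$ and tolerance $G=2R+3\Delta$. Then let $\theta^{(k+1)}$ minimize $\sum_{t<T}(Q_t(z_t)-\phi(z_t)^\top\theta)^2$. If some $|\delta_t|$ exceeds $G$, stop and report failure.

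\begin{thm}\label{thm:main}
Suppose Assumption \ref{as:mix} holds and $p>p^*$ is even.
\begin{enumerate}[label=(\alph*)]
\item With $\theta_0=0$, $\Delta=R$ and $G=2R$, Algorithm \ref{alg} satisfies
\[
\E\|\bar Q_T-Q^*\|_p\le\frac{2\varepsilon_p}{1-\kappa}+7R\left(\frac{\tau}{(1-\kappa)^2T}\right)^{1/(2p)}.
\]
\item Suppose $Q^*=Q_{\theta^*}$ with $\|\theta^*\|\le R$, and $\Sigma\succeq\omega I$. Let $0<\varepsilon\le R/2$ and $K=\lceil\log_2(R/\varepsilon)\rceil$. There is a universal constant $C$ such that, if
\[
\frac T\tau\ge\left(\frac{C}{(1-\gamma)^2\omega}\right)^{p}\frac{K^2R^2}{(1-\kappa)^2\varepsilon^2},
\]
then $\|\theta^{(K)}-\theta^*\|\le\varepsilon$ with probability at least $3/4$.
\end{enumerate}
\end{thm}

Lemma \ref{lem:policy} turns either bound into a guarantee for the greedy policy. In particular, fix $\gamma$ and suppose that $Q^*$ is linear and that $1/\omega$, $R/\varepsilon$ and the mixing time are polynomial in $d$. Then an $\varepsilon$-optimal policy is found in time $d^{O(\log m)}$.

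\subsection{Analysis}

Call $(\theta_0,\Delta,G)$ \emph{admissible} if every $Q$ with $|Q-Q_{\theta_0}|\le\Delta$ satisfies $|FQ-Q_{\theta_0}|\le\Delta$ and has all its TD errors bounded by $G$ in absolute value. The proof of the next lemma uses only the bound $\|\Psi\|\le1$ and the three rules defining $u^w$.

\begin{lem}[Control of correlations]\label{lem:corr}
For admissible inputs and any fixed vector $v$,
\[
\frac1T\sum_{t<T}\E\,\E_{z\sim D}\big[\langle v,\Psi(z,u_t(z))\rangle\,(Q_t-FQ_t)(z)\big]\le5G\|v\|\sqrt{\tau/T}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: The weights grow slowly.} Put $\Psi_t=\Psi(z_t,u_t(z_t))$ and $P_t=\langle w_{t-\tau},\Psi_t\rangle$. Since $\|w_t-w_{t-\tau}\|\le\tau G$,
\[
\|w_{t+1}\|^2\le\|w_t\|^2+2\delta_tP_t+(2\tau+1)G^2 .
\]
Given the history up to $z_t$, the value $P_t$ is fixed and $\delta_t$ has mean $\bar\delta_t=(FQ_t-Q_t)(z_t)$. Under rule (i), $P_t\ge0$ and $Q_t(z_t)$ is at the top of its range, so admissibility gives $\bar\delta_t\le0$. Under rule (ii) both signs are reversed. Under rule (iii), $|P_t|\le G$. In all cases $\bar\delta_tP_t\le G^2$. Hence $\E\|w_T\|^2\le(2\tau+3)G^2T\le5\tau G^2T$.

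\emph{Step 2: Pass to the stationary distribution.} By Step 1,
\[
-\sum_{t<T}\E\big[\bar\delta_t\langle v,\Psi_t\rangle\big]=-\E\langle v,w_T\rangle\le G\|v\|\sqrt{5\tau T}.
\]
The functions $u_t$ and $Q_t$ are determined by the history up to $s_{t-\tau}$. By \eqref{eq:mix}, replacing $z_t$ by an independent draw from $D$ changes each term by at most $2G\|v\|/T$. Divide by $T$ and use $\sqrt5+2\le5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Consider admissible inputs and any $\theta$ with $\|\theta-\theta_0\|\le\Delta$. Let $b=\sqrt2\,((\theta_0-\theta)/\Delta,\,1)$, so $\|b\|\le2$, and let $v=p\Delta^{p-1}b^{\otimes(p-1)}$. By \eqref{eq:Psi},
\[
\langle v,\Psi(z,u_t(z))\rangle=p\,(Q_t-Q_\theta)^{p-1}(z),\qquad\|v\|\le p(2\Delta)^{p-1}.
\]
Lemmas \ref{lem:drift} and \ref{lem:corr} therefore give
\begin{equation}\label{eq:key}
\frac1T\sum_{t<T}\E\|Q_t-Q_\theta\|_p^p\le\beta^p+\frac{5p(2\Delta)^{p-1}G}{1-\kappa}\sqrt{\frac\tau T}.
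\end{equation}
The inputs $(0,R,2R)$ are admissible. Choose $\theta$ attaining $\varepsilon_p$. Lemma \ref{lem:contract} shows $\beta\le(1+\kappa)\varepsilon_p/(1-\kappa)$. By Jensen's inequality and subadditivity of the $p$-th root,
\[
\E\|\bar Q_T-Q^*\|_p\le\varepsilon_p+\beta+2R\left(\frac{5p}{1-\kappa}\sqrt{\frac\tau T}\right)^{1/p}.
\]
Finally, $(5p)^{1/p}\le\sqrt{10}$ for $p\ge2$.
\end{proof}

For part (b), inequality \eqref{eq:key} shows that each stage halves the parameter error. The details are in Appendix \ref{app:fast}.

\section{Extension: costly switches and long horizons}\label{sec:cost}

Switching problems often come from discretizing time. As the time step shrinks, $1-\gamma$ and the profit per step shrink together, while the cost of a switch stays fixed. The degree $p^*$ then grows in proportion to the number of steps. This section shows that the switching cost makes a much smaller degree sufficient.

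\begin{assumption}\label{as:cost}
The problem is one of optimal switching, $|r(s,x,s',x)|\le(1-\gamma)R$, and there is $c\in(0,R]$ such that $r(s,x,s',y)\le(1-\gamma)R-c$ whenever $y\ne x$.
\end{assumption}

The only change to Algorithm \ref{alg} is to replace \eqref{eq:Psi} by
\begin{equation}\label{eq:Psi2}
\Psi(z,u)=\tfrac1{\sqrt2}\big(\xi^{\otimes(p-1)},\,\xi^{\otimes p}\big),\qquad\xi=\frac{(\phi(z),u)}{\sqrt2\,(2-u)} .
\end{equation}
This map still has norm at most one, is $O(p)$-Lipschitz in $u$, and has explicit inner products.

\begin{thm}\label{thm:cost}
Suppose Assumptions \ref{as:mix} and \ref{as:cost} hold, and let $p\ge1+\frac{4R}c\log\frac{2m}{1-\gamma}$ be even. With the lift \eqref{eq:Psi2} and inputs $(0,R,2R)$,
\[
\E\|\bar Q_T-Q^*\|_p\le\frac{25p\,\varepsilon_p}{1-\gamma}+21R\left(\frac\tau{(1-\gamma)^2T}\right)^{1/(2p)}.
\]
A greedy policy for $\bar Q_T$ loses at most $3\|\bar Q_T-Q^*\|_p/(1-\gamma)$.
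\end{thm}

For fixed $R/c$, the running time is thus quasi-polynomial jointly in the number of modes, the horizon and the inverse accuracy.

The idea is that a fixed cost dilutes the \emph{relative} error of any option that involves a switch. Positive costs are used in a similar way, in the supremum norm, by Hanouzet and Joly \cite{HJ78}. Rescale so that $R=1$. For $q,q'<2$, and for functions bounded by one, define
\[
\psi(q,q')=\frac{(q-q')^p}{(2-q)^{p-1}},\qquad N(Q,Q')=\big(\E_D\,\psi(Q,Q')\big)^{1/p}.
\]
The function $\psi$ is jointly convex, since it is the perspective of the $p$-th power composed with an affine map. Also,
\begin{equation}\label{eq:equiv}
N(Q,Q')\le\|Q-Q'\|_p\le3N(Q,Q').
\end{equation}

\begin{lem}\label{lem:rel}
Let $\lambda=((1+\gamma)/2)^{1/p}$. If $|Q|,|Q'|\le1$, then $N(FQ,FQ')\le\lambda N(Q,Q')$.
\end{lem}
\begin{proof}
We have
\[
\partial_q\psi(q,q')=(q-q')^{p-1}\,\frac{(2-q)+(p-1)(2-q')}{(2-q)^p}.
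\]
So $\psi$ increases when either argument moves away from the other. It follows that
\[
\psi(\max_yq_y,\max_yq'_y)\le\max_y\psi(q_y,q'_y),
\]
as one sees by choosing the index that attains the larger of the two maxima.

Apply this with $q_y=r(z,s',y)+\gamma Q(s',y)$, and with $q'_y$ defined likewise from $Q'$. By Assumption \ref{as:cost} and the bound $2-Q\le3$,
\[
2-q_y\ge\gamma(2-Q(s',y))+c\mathbf 1_{y\ne x}\ge\gamma(2-Q(s',y))\big(1+\tfrac c3\mathbf 1_{y\ne x}\big).
\]
Since $\log(1+c/3)\ge c/4$, our choice of $p$ gives $(1+c/3)^{1-p}\le(1-\gamma)/(2m)$. Write $\psi_y=\psi(Q(s',y),Q'(s',y))$. Jensen's inequality now yields
\[
\psi(FQ(z),FQ'(z))\le\gamma\,\E\Big[\psi_x+\frac{1-\gamma}{2m}\sum_y\psi_y\;\Big|\;z\Big].
\]
In a switching problem, $z\sim D$ implies $(s',x)\sim D$. So $N(FQ,FQ')^p\le\gamma(1+\frac{1-\gamma}2)N(Q,Q')^p\le\lambda^pN(Q,Q')^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
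Staying in the current mode is always possible, so the maximum in \eqref{eq:F} lies in $[-1,1]$ when $|Q|\le1$. The inputs are therefore admissible. Let $\theta$ attain $\varepsilon_p$. By Lemma \ref{lem:rel} and \eqref{eq:equiv}, $\|FQ_\theta-Q_\theta\|_p\le4\varepsilon_p$.

Put $\beta=4\varepsilon_p/(1-\lambda)$ and $a_t=N(Q_t,Q_\theta)$. The triangle inequality in $L^p$ with weight $(2-FQ_t)^{1-p}\le1$ gives $N(FQ_t,Q_\theta)\le\lambda a_t+(1-\lambda)\beta$. By convexity, as in Lemma \ref{lem:drift},
\[
\E_D\big[\partial_q\psi(Q_t,Q_\theta)(Q_t-FQ_t)\big]\ge a_t^p-N(FQ_t,Q_\theta)^p\ge(1-\lambda)(a_t^p-\beta^p).
\]
With $b=\sqrt2(-\theta,1)$, we have
\[
\partial_q\psi(u,Q_\theta(z))=p\langle b,\xi\rangle^{p-1}+(p-1)\langle b,\xi\rangle^p=\langle v,\Psi(z,u)\rangle
\]
for a fixed $v$ with $\|v\|\le p2^{p+1}$. Since $1-\lambda\ge(1-\gamma)/(2p)$, Lemma \ref{lem:corr} gives
\[
\frac1T\sum_{t<T}\E a_t^p\le\beta^p+\frac{40p^22^p}{1-\gamma}\sqrt{\frac\tau T}.
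\]
Take $p$-th roots, use \eqref{eq:equiv}, and add $\varepsilon_p$. Here $p\ge6$, so $6(40p^2)^{1/p}\le21$, which proves the first claim. The second follows from Lemma \ref{lem:policy}, because $\E_\pi\max_y|e|\le m^{1/p}\|e\|_p$ and $m^{1/p}\le3/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In a general MDP, the standard combination lock shows that the exponent in Theorem \ref{thm:main}(b) has the right order. Take states $0,\dots,k$. Action $1$ moves $s<k$ to $s+1$, and every other transition returns to $0$. Pay $(1-\gamma)\theta^*$ in state $k$, where $\theta^*\in\{0,1\}$. Let the single feature be the optimal value function for $\theta^*=1$. Then $Q^*=\theta^*\phi$, and we may take $\omega=(1-\gamma)^2\gamma^{2k+2}$. A trajectory of length $T$ from $0$ visits $k$ with probability at most $Tm^{-k}$. Identifying $\theta^*$ with probability $3/4$ thus requires
\[
T\ge\frac{m^k}2=\frac1{2m}\left(\frac{(1-\gamma)^2}\omega\right)^{p^*/2}.
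\]

This example is about exploration, and it says nothing about switching. Indeed, switching becomes easy if we allow either unlimited computation or resimulation. The following facts use policy search \cite{NJ00} and the smoothed linear program of Desai, Farias and Moallemi \cite{DFM12}. They are proved in Appendix \ref{app:easy}.

\begin{prop}\label{prop:easy}
Consider a switching problem satisfying Assumption \ref{as:mix}, with $Q^*=Q_{\theta^*}$ and $\|\theta^*\|\le R$. An $\varepsilon$-optimal policy can be found with probability $3/4$
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item from a sample path of polynomial length, if computation is unrestricted;
\item in polynomial time, if independent successors of any visited state can be drawn.
\end{enumerate}
The polynomials are in $d$, $m$, $R/\varepsilon$, $1/(1-\gamma)$ and the mixing time.
\end{prop}

\subsection{A computational lower bound for optimal switching}

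For a secret $\sigma\in\{\pm1\}^n$, the \emph{planted $k$-XOR oracle} returns independent uniform indices $I_1,\dots,I_k\in[n]$ and the label $\prod_i\sigma(I_i)$, flipped with probability $1/4$. The \emph{null oracle} returns uniform indices and an independent uniform label.

\begin{assumption}[Noisy XOR]\label{as:xor}
There are constants $c_0\in(0,1]$ and $k_0$ with the following property. For any efficiently computable $k=k(n)$ with $k_0\le k\le\log_2n$, no randomized algorithm running in time $n^{c_0k}$ correctly classifies the null oracle and every planted oracle with probability $2/3$ for all large $n$.
\end{assumption}

Assumptions of this kind, also called sparse learning parity with noise, are standard in cryptography and learning theory \cite{Alekhnovich03,ABW10,Daniely16}. The best known algorithms take time about $n^{k/2}$. There are corresponding lower bounds for statistical query and sum-of-squares algorithms \cite{FPV18,KMOW17}.

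\begin{thm}\label{thm:hard}
Suppose Assumption \ref{as:xor} holds and fix a rational $\gamma\in(0,1)$. There are constants $c_\gamma>0$ and $\ell_0$ such that the following holds for any efficiently computable $\ell=\ell(n)\in[\ell_0,\log_2n]$. There is a family of optimal switching problems with $m=2^\ell$ modes and $d=1+\binom\ell2n^2$ features, sharing features and rewards computable in polynomial time, such that:
\begin{enumerate}[label=(\alph*)]
\item Each problem has $Q^*=Q_{\theta^*}$, $\Sigma=I/d$ and $J^*\ge\gamma/(1-\gamma)$. Assumption \ref{as:mix} holds with $M=2$ and $\rho=1/2$. The bounds on $r$ and $\theta^*$ hold with $R=(\sqrt d+4m^2)/(1-\gamma)$.
\item No algorithm that observes sample paths and runs in time $d^{c_\gamma\log_2m}$ returns, for all large $n$ and on every problem, a policy with $J(\mu)\ge J^*/2$ with probability $3/4$. The policy may be any program that meets the same time bound at each decision.
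\end{enumerate}
\end{thm}

Theorem \ref{thm:main} solves these problems in time $d^{O(\log m)}$. Their complexity is therefore $d^{\Theta(\log m)}$, with constants depending on $\gamma$. Taking $\ell=\lfloor\log_2n\rfloor$ rules out any algorithm polynomial in both $d$ and $m$.

\subsection{Analysis}

Identify the modes with $\{\pm1\}^\ell$ and write $xy$ for the coordinatewise product. The state will hide a vector $a\in\{\pm1\}^\ell$, and the mode will act as a guess of $\pm a$. We aim to make $Q^*$ equal to a constant plus the score $f(xa)$, where
\[
f(x)=\Big(\frac1\ell\sum_ix_i\Big)^2 .
\]
The low-degree part of this score will be paid through a known reward for moving from $x$ to the next guess. An optimal controller always moves to $\pm a$, so for it this reward depends on $a$. The reward function itself reveals nothing about $a$. The rest of the score will be paid through long parities.

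\subsubsection{Splitting the score}

For $S\subseteq[\ell]$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat h(S)=\E[h\chi_S]$. In the next lemma, expectations and norms refer to the uniform distribution on the cube. Put $\eta=\gamma/8$ and $j_0=\lfloor\eta^2\ell/8\rfloor$.

\begin{lem}\label{lem:split}
If $\ell$ is large enough in terms of $\gamma$, there is a function $h$ with $h(-x)=h(x)$, computable in time polynomial in $m$, such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\hat h(S)=\hat f(S)$ whenever $|S|\le j_0$;
\item $|h|\le\gamma/32$;
\item for all $x$ and $a$, the function $y\mapsto2h(xy)+\gamma f(ya)$ is maximized at $y=a$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $h_0=\min(f,\eta^2)$. By Hoeffding's inequality, $\|f-h_0\|_2\le\sqrt2e^{-\eta^2\ell/4}$. Every polynomial $q$ of degree at most $j_0$ on the cube satisfies $\|q\|_2\le e^{j_0}\|q\|_1$ \cite[Theorem 9.22]{OD14}. So for large $\ell$,
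\[
|\E[q(f-h_0)]|\le\sqrt2e^{-\eta^2\ell/8}\|q\|_1\le\frac\gamma{4\ell}\|q\|_1 .
\]
By the Hahn--Banach theorem, there is $h_1$ with $|h_1|\le\gamma/(4\ell)$ and $\E[qh_1]=\E[q(f-h_0)]$ for all such $q$. Since $f-h_0$ is even, we may replace $h_1$ by its even part. Finding $h_1$ is a linear program in $m$ variables. Set $h=h_0+h_1$. Then (a) holds, and (b) holds for $\ell\ge16$.

For (c), evenness lets us assume that $y$ differs from $a$ in $j$ coordinates with $1\le j\le\ell/2$. Then $f(ya)=(1-2j/\ell)^2\le1-2j/\ell$. Also, $h_0$ is $2\eta$-Lipschitz as a function of the coordinate average. Therefore
\[
2|h(xy)-h(xa)|\le\frac{8\eta j}\ell+\frac\gamma\ell\le\frac{2\gamma j}\ell\le\gamma(1-f(ya)).
\]
Since $f(aa)=1$, this proves (c).
\end{proof}

Let $g=f-h$. Then $|g|\le2$, and $\hat g$ is supported on the family $\mathcal T$ of sets whose size is even and greater than $j_0$.

\subsubsection{The switching problem}

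Fix a secret $\sigma$. A state consists of a tuple $I\in[n]^\ell$ and a record of the last transition. Its hidden vector is $a=(\sigma(I_1),\dots,\sigma(I_\ell))$. Each transition has one of two types, with probability $1/2$ each.
\begin{description}[itemsep=1pt]
\item[Hold:] The tuple is unchanged, and the record says ``hold''. Moving from mode $x$ to mode $y$ pays $2h(xy)$.
\item[Settle:] A set $S$ is drawn uniformly from $\mathcal T$, along with a sign $b$ of conditional mean $\chi_S(a)/m$. The record is $(S,b)$, and the tuple is replaced by a fresh uniform one. Moving from $x$ to any $y$ pays $2m|\mathcal T|\,\hat g(S)\chi_S(x)\,b$.
\end{description}
The secret affects only the law of $b$. The features are $d^{-1/2}$ and
\[
d^{-1/2}\,n\,x_ix_j\,\mathbf 1\{I_i=\alpha,\ I_j=\alpha'\},\qquad i<j,\quad\alpha,\alpha'\in[n].
\]

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
We claim that
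\[
Q^*(s,x)=f(xa)+\nu,\qquad\nu=\gamma/(1-\gamma).
\]
Substitute this function into \eqref{eq:F}. After a hold, Lemma \ref{lem:split}(c) shows that the maximum is $2h(xa)+\gamma(1+\nu)$. After a settlement, the best next mode is the new hidden vector. The maximum then has expectation
\[
2\sum_{S\in\mathcal T}\hat g(S)\chi_S(x)\chi_S(a)+\gamma(1+\nu)=2g(xa)+\gamma(1+\nu).
\]
The average of the two is $f(xa)+\gamma(1+\nu)=f(xa)+\nu$. This proves the claim, and it gives $J^*\ge\nu$.

Since $f(xa)=1/\ell+(2/\ell^2)\sum_{i<j}x_ix_j\sigma(I_i)\sigma(I_j)$, the function $Q^*$ is linear in the features. These have norm one. Under $D$, the tuple and the mode are independent and uniform, so $\Sigma=I/d$. Hence $\|\theta^*\|=\sqrt d\,\|Q^*\|_2\le\sqrt d/(1-\gamma)$. All rewards are at most $4m^2$ in absolute value. Finally, couple two copies of the chain to have the same transition types and fresh tuples. They can be made to agree from the step after the first settlement, which gives the mixing bound $2\cdot2^{-t}$.
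\end{proof}

\subsubsection{Completing the proof of Theorem \ref{thm:hard}}

Let $k$ be the largest even integer at most $c_0j_0/4$. If $\ell_0$ is large, then $k_0\le k\le\log_2n$ and $k\ge c_1\ell$ for a constant $c_1>0$. Set $c_\gamma=c_0c_1/24$. For large $n$ we have $d\le n^3$, so the time bound in (b) is at most $n^{c_0k/8}$. Suppose a learner as in (b) exists. We use it to classify a $k$-XOR oracle.

\medskip\noindent\emph{Step 1: Produce labels of every required length.} Let $j$ be even with $j_0<j\le\ell$, and put $i=\lceil j/k\rceil\ge4/c_0$. Write $(ik-j)/2<k/2$ as a sum $e_1+\dots+e_i$ of nonnegative integers, each at most $c_0k/8+1$. For each summand $e$, query the oracle until the first $2e$ indices satisfy $I_1=I_2,\dots,I_{2e-1}=I_{2e}$. This takes $n^e$ queries in expectation. Delete these pairs, which cancel in the parity.

Concatenate the $i$ accepted samples and multiply their labels. The result has $j$ independent uniform indices. Under a planted oracle, its label has conditional mean $2^{-i}$ times their parity. Multiplying by an independent sign of mean $2^{i-\ell}$ changes this factor to $1/m$. Under the null oracle, the label is uniform and independent of the indices.

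\medskip\noindent\emph{Step 2: Simulate sample paths.} Each tuple is settled exactly once. When a fresh tuple is needed, draw $S$ and apply Step 1 with $j=|S|$. Place the resulting indices in the coordinates of $S$ and fill the others uniformly. Withhold $(S,b)$ until the settlement. The chain is stationary one step after starting from a fresh tuple. Under a planted oracle, this is an exact simulation of the switching problem with secret $\sigma$.

\medskip\noindent\emph{Step 3: Test the learned policy.} Run the learner on simulated data. Enforce its time limits, using a default action when necessary. Under a planted oracle, with probability $3/4$ its policy earns at least $\nu/2$.

Under the null oracle, $b$ is independent of $S$ and of everything seen before the settlement. The settlement reward does not depend on $y$, so it has mean zero under every policy. By Lemma \ref{lem:split}(b), every policy then earns at most $\nu/32$.

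Estimate the value of the learned policy on $O(m^4)$ fresh paths of length $O(\log m)$. By Hoeffding's inequality, the estimate is within $\nu/8$ with probability $0.99$. Answer ``planted'' if it exceeds $\nu/4$. The answer is correct with probability at least $0.74$ under either oracle.

Since $m\le n$, the total expected time is $n^{c_0k/4+O(1)}$. This is $o(n^{c_0k})$ when $\ell_0$ is large. By Markov's inequality, stopping at time $n^{c_0k}$ leaves the success probability above $2/3$ for large $n$. This contradicts Assumption \ref{as:xor}. \qed

\section{Conclusions}

The guarantee known for Q-learning in optimal stopping extends, in an $L^p$ form, to every discounted control problem. It is enough to make the Bellman error orthogonal to polynomials of degree about $\log m/\log(1/\gamma)$ in the features and the estimate. For a fixed discount factor, the resulting quasi-polynomial cost is unavoidable under the noisy XOR assumption, even when actions have no effect on the state. In that setting the cost comes from seeing only one successor of each state.

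Two questions remain open. First, our bounds for switching match in $d$ and $m$ but not as $\gamma\to1$. When switches are free, the exponent in our upper bound grows like $1/(1-\gamma)$, and we do not know whether it must grow at all. Second, the algorithm stores its past observations and uses a bound on the mixing time. A version with the small memory of ordinary Q-learning would be much closer to practice.

\appendix

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:fast}

Fix $k<K$, so $R_k\ge\varepsilon$. Condition on a history before stage $k$ for which $\|\theta^{(k)}-\theta^*\|\le R_k$. It suffices to show that $\|\theta^{(k+1)}-\theta^*\|\le R_k/2$ with probability at least $1-1/(4K)$.

\medskip\noindent\emph{Step 1: The inputs are admissible.} If $|Q-Q_{\theta^{(k)}}|\le\Delta$, then $|Q-Q^*|\le\Delta+R_k\le3\Delta/2$. Since $F$ is a $\gamma$-contraction in the supremum norm,
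\[
|FQ-Q_{\theta^{(k)}}|\le\gamma(\Delta+R_k)+R_k\le\Delta .
\]
The TD errors of $Q^*$ are at most $2R$ in absolute value, so those of $Q$ are at most $2R+3\Delta=G$.

\medskip\noindent\emph{Step 2: The predictions are accurate.} Let $e_t=Q_t(z_t)-Q^*(z_t)$. Apply \eqref{eq:key} with $\theta=\theta^*$, for which $\beta=0$, and then apply \eqref{eq:mix}. Since $G/(2\Delta)\le2R/\varepsilon$,
\[
\E\Big[\frac1T\sum_{t<T}e_t^p\Big]\le(2\Delta)^p\,\frac{11pR}{(1-\kappa)\varepsilon}\sqrt{\frac\tau T}.
\]
By the inequalities of Jensen and Markov,
\[
\Prob\Big(\frac1T\sum_{t<T}e_t^2>\frac{\omega R_k^2}8\Big)\le\left(\frac{128}{(1-\gamma)^2\omega}\right)^{p/2}\frac{11pR}{(1-\kappa)\varepsilon}\sqrt{\frac\tau T}.
\]
This is at most $1/(8K)$ when $C$ is large.

\medskip\noindent\emph{Step 3: The design is well conditioned.} Let $X_t=\phi(z_t)\phi(z_t)^\top-\Sigma$, so $\|X_t\|_F^2\le2$. If $|t-t'|>\tau$, then \eqref{eq:mix} gives $\E\langle X_t,X_{t'}\rangle\le3/T$. The empirical covariance $\hat\Sigma$ therefore satisfies
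\[
\E\|\hat\Sigma-\Sigma\|_F^2\le\frac{2(2\tau+1)+3}T\le\frac{9\tau}T .
\]
So $\hat\Sigma\succeq\omega I/2$, except with probability $36\tau/(\omega^2T)\le1/(8K)$.

\medskip\noindent\emph{Step 4: Combine.} The vector with entries $\phi(z_t)^\top(\theta^{(k+1)}-\theta^*)$ is an orthogonal projection of $(e_t)_{t<T}$. Outside the two exceptional events,
\[
\frac\omega2\|\theta^{(k+1)}-\theta^*\|^2\le\frac1T\sum_{t<T}e_t^2\le\frac{\omega R_k^2}8 .
\]
This is the required bound. \qed

\section{Proof of Proposition \ref{prop:easy}}\label{app:easy}

\paragraph{Part (a).}
Take a net $\mathcal N$ of the ball of radius $R$ with mesh $(1-\gamma)\varepsilon/4$ and $\log|\mathcal N|\le d\log(1+8R/((1-\gamma)\varepsilon))$. By Lemma \ref{lem:policy}, one of its greedy policies is $\varepsilon/2$-optimal.

Extract $B$ segments of length $\lceil\log(8R/\varepsilon)/(1-\gamma)\rceil$ from the path, each preceded by a gap of length $t$ with $M\rho^t\le1/(8B)$. Their joint law is within total variation $1/8$ of that of independent stationary segments. Replay each greedy policy on each segment from a uniform initial mode. Truncation changes its value by at most $\varepsilon/8$. For independent segments and $B=O(R^2\varepsilon^{-2}\log(2|\mathcal N|))$, Hoeffding's inequality puts all the averages within $\varepsilon/8$ of their means with probability $7/8$. The empirically best policy is then $\varepsilon$-optimal.

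\paragraph{Part (b).}
Let $v_\theta(s)=\max_x(FQ_\theta-Q_\theta)_+(s,x)$ and define the convex function
\[
L(\theta)=\E_D[Q_\theta]+\frac2{1-\gamma}\E_\pi[v_\theta].
\]
The function $U(s)=\max_x(Q^*-Q_\theta)_+(s,x)$ satisfies $U(s)\le v_\theta(s)+\gamma\E[U(s')\mid s]$. Hence $\E_\pi U\le\E_\pi v_\theta/(1-\gamma)$, and
\[
\|Q_\theta-Q^*\|_1=\E_D[Q_\theta-Q^*]+2\E_D(Q^*-Q_\theta)_+\le L(\theta)-L(\theta^*).
\]
By Lemma \ref{lem:policy}, the greedy policy loses at most $2m(L(\theta)-L(\theta^*))/(1-\gamma)$.

Now replace the expectation in $FQ_\theta$ by an average over $B$ independent successors. On the ball of radius $R$, this changes $L$ by at most $2mR/((1-\gamma)\sqrt B)$. The new objective is an expectation of explicit convex functions that are $5/(1-\gamma)$-Lipschitz. Projected stochastic subgradient descent reaches expected suboptimality $O(R/((1-\gamma)\sqrt T))$ after $T$ steps \cite{NJLS09}. Nearly independent stationary states are obtained as in part (a). Choosing $B$ and $T$ polynomially large and applying Markov's inequality completes the proof. \qed

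\end{document}
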